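\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{Sharp error bounds for centroid inference under arbitrary constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a distribution on $N$ states is known only through $\C$ linear constraints, and all solutions are equally likely, the estimate of least expected squared error is the centroid of the solution set. Landy proposed a saddle point approximation to this centroid, intended for large $N$. I prove error bounds for it that hold for every $N$ and every set of constraints. Each component is correct to within a factor $\C+1$, the mean relative error is at most $2\sqrt{\C/N}$, and no linear observable is misplaced by more than $\C$ standard deviations. The first bound is asymptotically sharp and the second has the optimal order. For the third I find the exact constant at each $N$ and $\C$, and all the constraints that attain it. The expected error of the approximation is therefore within a factor $1+\C^2$ of the optimum, however strong the constraints. Maximum entropy has no such guarantee, even for one constraint.
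\end{abstract}

\maketitle

Measurements on a system with many states often fix a few averages of its probability distribution and nothing more. The usual response is to adopt the distribution of maximum entropy \cite{Jaynes}. Landy \cite{Landy} observed that if all distributions reproducing the averages are equally likely, the best estimate in mean square is their centroid. Since centroids are hard to compute \cite{Rad}, he replaced it by a saddle point approximation. His derivation is a formal expansion with no error bound, and its conclusion needs qualification: two constraints can already produce an error that persists in the thermodynamic limit. In this paper I determine how large the error can be. The answers, inequalities (\ref{A})--(\ref{Cc}) below, require no regularity of the constraints. They also lead to a proof of Landy's formula for the widths of the solution set, for most components, and to a rigorous comparison with maximum entropy.

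The setting is that of \cite{Landy}. The unknown distribution $p$ is drawn uniformly from
\begin{equation}
\Sol=\Big\{p\in\mathbb{R}^N_{\ge0}:\ \sum_i p_i=1,\ \ \sum_i p_if_{ji}=1\ \ (j=1,\dots,\C)\Big\}.
\end{equation}
After deleting impossible states and redundant constraints, we may assume that $\Sol$ contains a strictly positive point and that the equations are independent. Trivial cases aside, $1\le\C\le N-2$. Write
\[
m=\C+1,\qquad n=N-\C,
\]
so that $\Sol$ has dimension $n-1$. The centroid is $c=\E p$. The saddle point estimate $z$, called $\mathbf p^{c,1}$ in \cite{Landy}, is the positive point of $\Sol$ of the form
\begin{equation}\label{saddle}
z_i=\frac1{\lambda_0+\sum_j\lambda_jf_{ji}}.
\end{equation}
It is the unique maximizer of $\sum_i\log p_i$ on $\Sol$, known in optimization as the analytic center \cite{Son}. By (\ref{saddle}), $\sum_ip_i/z_i$ is constant on $\Sol$, and evaluating it at $z$ gives
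\begin{equation}\label{plane}
\sum_i p_i/z_i=N\qquad(p\in\Sol).
\end{equation}
Let $\mu_i=c_i/z_i$, and for $v\in\mathbb R^N$ let $\sigma_v$ be the standard deviation of $v\cdot p$.

\medskip
\noindent\textbf{Theorem.} \emph{For every solution set, every state $i$ and every $v$,}
\begin{gather}
\frac1m<\frac{N}{mn}\le\mu_i\le m,\label{A}\\
\sum_i\frac{(\mu_i-1)^2}{\max(1,\mu_i)}\le2\C,\qquad
\frac1N\sum_i|\mu_i-1|\le2\sqrt{\frac{\C}{N}},\label{B}\\
|v\cdot(z-c)|\le\Lambda\,\sigma_v,\qquad \Lambda=\frac{\C}{N}\sqrt{n^2-1}<\C.\label{Cc}
\end{gather}
\emph{Equality holds in (\ref{Cc}) for some $v$ with $\sigma_v>0$ if and only if the constraints amount to fixing the ratios of $m$ of the probabilities. Such constraints also attain $N/(mn)$ in (\ref{A}). The upper bound in (\ref{A}) and the bound $2\C$ are asymptotically sharp as $\C\to\infty$, and the order $\sqrt{\C/N}$ cannot be improved.}
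\medskip

Thus the condition $\C\ll N$ alone makes almost every component accurate. For $0<\epsilon\le1$, at most $4\C/\epsilon^2$ components have $|\mu_i-1|>\epsilon$, whatever the value of $N$. Exceptions do occur. Under the constraints $p_1+p_2+p_3=\frac12$ and $p_2=p_3$, the set $\Sol$ is the product of a segment and a simplex, and $c_1=\frac14$ while $z_1=\frac16$ for all $N\ge4$.

The point $z$ has been studied rigorously before. Barvinok and Hartigan \cite{BH} represented $p$ as a conditioned vector of independent exponentials with means $z_i$, and derived a volume formula under regularity conditions. Barvinok and Rudelson \cite{BR} estimated the volume to within a factor $e^{O(\C)}$ for arbitrary constraints. Gamboa and Venker \cite{GV} proved limit laws centered at $z$, with $\C$ fixed and every state having vanishing influence on the constraints. Closest to (\ref{Cc}) are the Gr\"unbaum inequalities for sections of Meyer, Nazarov, Ryabogin and Yaskin \cite{MNRY} and of Myroshnychenko, Stephen and Zhang \cite{MSZ}. By (\ref{plane}), $\Sol$ is a section of a simplex with centroid $z$, so their results imply that every half-space containing $z$ holds at least a fraction $e^{-m}$ of $\Sol$. With standard tail estimates, this gives (\ref{Cc}) and the lower bound in (\ref{A}) up to constant factors. The exact constants will come from a strengthening of \cite{MNRY}, Lemma 1 below. The other bounds will come from an identity that uses the facets of $\Sol$.

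I begin with that identity. Let $\Gamma_k$ denote a sum of $k$ independent standard exponentials, and let $g_i\in\mathbb R^{\C}$ have entries $f_{ji}-1$. If $\Gamma_n$ is independent of $p$, then $x=\Gamma_np$ has density proportional to $e^{-\sum_ix_i}$ on the $n$-dimensional cone
\[
\mathcal K=L\cap\mathbb R^N_{\ge0},\qquad L=\Big\{x:\sum_ix_ig_i=0\Big\}.
\]
Let $\phi_i(t)$, $t\ge0$, be the density of $x_i$, obtained by integrating over $\mathcal K\cap\{x_i=t\}$. It is log-concave, by Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}. Each facet of $\mathcal K$ has the form $\mathcal K\cap\{x_i=0\}$. Choose one such index per facet, and put $\rho_i=\phi_i(0)$ for the chosen indices and $\rho_i=0$ for the rest. The divergence theorem on $\mathcal K$, applied to the field $v\,e^{-\sum_ix_i}$, gives
\begin{equation}\label{div}
\sum_i\rho_iv_i=\sum_iv_i\qquad(v\in L).
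\end{equation}
Hence $\rho_i=1+\nu\cdot g_i$ for some $\nu\in\mathbb R^{\C}$. Log-concavity gives $\rho_i\phi_i(t+s)\le\phi_i(t)\phi_i(s)$. Integrating over $s\ge0$ yields $\rho_i\Pr(x_i>t)\le\phi_i(t)$, and therefore
\begin{equation}\label{tail}
\Pr(x_i>t)\le e^{-\rho_it}.
\end{equation}
So $w_i:=\rho_i\E x_i=n\rho_ic_i$ lies in $[0,1]$, and (\ref{div}) with $v=c$ shows that $\sum_iw_i=n$. We have found that
\begin{equation}\label{exact}
n(1+\nu\cdot g_i)\,c_i=w_i,\qquad 0\le w_i\le1,\qquad\sum_i(1-w_i)=\C.
\end{equation}
In other words, the centroid satisfies equations of the form (\ref{saddle}) exactly, once the unit numerators are lowered by a total of $\C$ \footnote{Equation (\ref{div}) is a weighted form of Minkowski's relation among facet normals. The $w_i$ are proportional to the volumes of the cones from $c$ over the facets of $\Sol$. Upper bounds on such volumes are a known theme; see Ref.~\cite{HL}.}.

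Taking $v=z$ in (\ref{div}) gives $\sum_iw_i/\mu_i=n$, and (\ref{plane}) gives $\sum_i\mu_i=N$. Thus $\sum_i(\mu_i+w_i/\mu_i-2w_i)=N-n$, which rearranges to the sum rule
\begin{equation}\label{rule}
\sum_i\Big[w_i\frac{(\mu_i-1)^2}{\mu_i}+(1-w_i)\mu_i\Big]=\C.
\end{equation}
Add $\sum_i(1-w_i)=\C$ to it. The $i$th term becomes a convex combination of $(\mu_i-1)^2/\mu_i$ and $\mu_i+1$, each of which is at least $(\mu_i-1)^2/\max(1,\mu_i)$. This proves the first half of (\ref{B}). The second half follows from the Cauchy--Schwarz inequality, since $\sum_i\max(1,\mu_i)\le2N$.

To treat general observables, I bound the shift in a mean that can be caused by conditioning.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $(X,Y)\in\mathbb R\times\mathbb R^{m-1}$ have a log-concave density $F$, with $\E Y=0$. Let $X_0$ have density proportional to $F(\cdot,0)$, and define $Q$ by $\Pr(X_0>Q(s))=e^{-s}$ for $s>0$. Then}
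\begin{equation}\label{record}
\E X\le\E\,Q(\Gamma_m).
\end{equation}
\emph{Consequently,}
\begin{equation}\label{conseq}
\E X-\E X_0\le(m-1)\sqrt{\operatorname{Var}X_0},\qquad\text{and}\qquad \E X\le m\,\E X_0\ \text{ if }X_0\ge0.
\end{equation}
\medskip

The function $Q$ is concave, so (\ref{record}) implies $\E X\le Q(m)$. This says $\Pr(X_0\ge\E X)\ge e^{-m}$, which is the theorem of \cite{MNRY}. From that paper I borrow the idea of using a supporting plane of the logarithm of the tail integral to pass to an exponential density on a convex set. One plane controls one quantile of $X_0$. The next lemma allows all the planes to be used at once.

\medskip
\noindent\textbf{Lemma 2.} \emph{Let $r$ have density proportional to $r^{m-1}e^{-\theta r}$ on $(0,R)$, where $\theta\in\mathbb R$, $0<R\le\infty$, and $R<\infty$ if $\theta\le0$. Let $T=T(r)$ be the increasing bijection from $(0,R)$ to $(0,\infty)$ for which}
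\begin{equation}\label{T}
\E[r\,\varphi(T)]=\E r\;\E\varphi(\Gamma_{m+1})
\end{equation}
\emph{for all bounded measurable $\varphi$. Then $\theta\,\E r\le m$, with equality only if $R=\infty$, and for every $t>0$,}
\begin{equation}\label{ray}
\theta\,\E[r\mathbf 1_{T<t}]+t\,\Pr(T>t)\le\E\min(\Gamma_m,t).
\end{equation}

\noindent\emph{Proof.} The first claim follows by integrating the derivative of $r^me^{-\theta r}$ over $(0,R)$. For the second, write $\Gamma=\Gamma_m$, let $\gamma$ be its density, and set
\[
a=\Pr(\Gamma_{m+1}<t),\qquad b=\E(t-\Gamma)_+,\qquad h(u)=(t-u)_+-b.
\]
Since $(u\gamma)'=(m-u)\gamma$, every Lipschitz function $\varphi$ satisfies
\begin{equation}\label{stein}
\E[(\Gamma-m)\varphi(\Gamma)]=\E[\Gamma\varphi'(\Gamma)].
\end{equation}
We have $\E h(\Gamma)=0$, so (\ref{stein}) gives $\E[\Gamma h(\Gamma)]=-ma$. As $h\ge-b$, it follows that $b\ge a$.

Rescaling $r$, with $\theta$ rescaled inversely, changes neither of the random variables $\theta r$ and $T$. So we may assume $T(t)=t$. Then $R>t$ and $\E[r\mathbf 1_{r<t}]=a\,\E r$. Moreover $\epsilon:=1-\theta\ge0$. Otherwise the probability density proportional to $r^me^{-\theta r}\mathbf 1_{r<R}$ would have a nonincreasing, nonconstant ratio to that of $\Gamma_{m+1}$, and would give $(0,t)$ a mass greater than $a$.

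The left side of (\ref{ray}) now equals $t-\E(t-r)_+-a\epsilon\,\E r$, and the right side equals $t-b$. We must therefore show that
\[
I(R):=\int_0^R\big(h(u)+a\epsilon u\big)e^{\epsilon u}\gamma(u)\,du\ge0 .
\]
If $\epsilon=0$, then $I(R)=b\,\Pr(\Gamma>R)\ge0$. Let $\epsilon>0$ and $R_0=b/(a\epsilon)$. The factor $h(u)+a\epsilon u$ is positive at $0$, affine on $[0,t]$, and equal to $a\epsilon(u-R_0)$ for $u\ge t$. If $R_0\le t$, it is nonnegative everywhere and we are done. If $R_0>t$, the minimum of $I$ on $[t,\infty]$ is $I(R_0)$, and it suffices to bound this value.

The convex function $\chi(u)=h(u)+a(u-m)$ satisfies $\E\chi(\Gamma)=\E[\Gamma\chi(\Gamma)]=0$. It therefore changes sign twice, in the pattern $+,-,+$. Any convex $\psi$, minus its chord through the two zeros of $\chi$, has the same pattern, so $\E[\chi(\Gamma)\psi(\Gamma)]\ge0$. Take $\psi(u)=e^{\epsilon u}$ on $[0,R_0]$, continued by its tangent line. Integration by parts gives
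\[
\int_0^{R_0}\epsilon e^{\epsilon u}u\gamma\,du=\int_0^{R_0}(u-m)e^{\epsilon u}\gamma\,du+e^{\epsilon R_0}\int_{R_0}^\infty(u-m)\gamma\,du .
\]
Since $\chi(u)=a(u-m)-b$ for $u\ge R_0$, we obtain
\begin{align*}
I(R_0)-\E[\chi(\Gamma)\psi(\Gamma)]
&=e^{\epsilon R_0}\int_{R_0}^\infty\big[b+\epsilon b(u-R_0)-\epsilon a(u-m)(u-R_0)\big]\gamma\,du\\
&=e^{\epsilon R_0}\,\epsilon\,(b-a)\,\E(\Gamma-R_0)_+\ \ge\ 0 .
\end{align*}
The second line uses $b=a\epsilon R_0$ and (\ref{stein}) with $\varphi(u)=(u-R_0)_+$. \hfill$\square$

\medskip
\noindent\emph{Proof of Lemma 1.} Because $\E Y=0$, the line $y=0$ meets the interior of the support of $F$. Multiply $F$ by a constant so that $\int F(u,0)\,du=1$. By Pr\'ekopa's theorem, the functions
\[
W(t,y)=-\log\int_t^\infty F(u,y)\,du,\qquad V(y)=W(-\infty,y)
\]
are convex, and $V(0)=0$. As the inverse of $W(\cdot,0)$, the function $Q$ is increasing and concave. Put $Z=W(X,Y)$. Given $Y$, the variable $Z-V(Y)$ is standard exponential. Hence $(Z,Y)$ has density proportional to $e^{-s}$ on the convex set $D=\{(s,y):s\ge V(y)\}$, which contains the origin.

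For $s_0>0$, the point $(Q(s_0),0)$ is interior to the support of $F$. So $W$ has a supporting plane there, with positive slope in $t$. Solving the supporting inequality for $t$ gives an affine function $A(s,y)$, increasing in $s$, with
\begin{equation}\label{support}
X\le A(Z,Y),\qquad Q(s)\le A(s,0)\ \ (s>0),\qquad Q(s_0)=A(s_0,0).
\end{equation}
Take finitely many such functions and let $q(s)$ be the minimum of their values $A(s,0)$. On each affine piece of $q$, choose one that attains the minimum, and call its $y$-gradient $\beta(s)$. For every $s$ that is not a kink of $q$,
\begin{equation}\label{planes}
X\le q(s)+q'(s)(Z-s)+\beta(s)\cdot Y .
\end{equation}

Write $(Z,Y)=r(\theta,\omega)$, where $(\theta,\omega)$ is a unit vector, and condition on this direction. Since $D$ is convex and contains the origin, $r$ has a law of the kind in Lemma 2. Use (\ref{planes}) with $s=T(r)$ and take conditional expectations. The function $q$ is a constant plus a nonnegative combination of $s$ and functions $\min(s,t)$. So Lemma 2 bounds the contribution of the first two terms by $\E q(\Gamma_m)$. By (\ref{T}), the last term contributes $\bar\beta\cdot\E[Y\mid\theta,\omega]$, where $\bar\beta=\E\beta(\Gamma_{m+1})$. The vector $\bar\beta$ is the same for all directions, so this contribution averages to $\bar\beta\cdot\E Y=0$. Thus $\E X\le\E q(\Gamma_m)$. As the points $s_0$ run through a dense sequence, $q$ decreases to $Q$, and (\ref{record}) follows by monotone convergence.

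Let $M_k=\E Q(\Gamma_k)$, so that $M_1=\E X_0$. Because $Q$ is concave, the increments $M_{k+1}-M_k$ are nonincreasing. Hence $M_m-M_1\le(m-1)(M_2-M_1)$. As in the classical bound for record values \cite{Nag},
\begin{equation}\label{cs}
M_2-M_1=\operatorname{Cov}\big(\Gamma_1,Q(\Gamma_1)\big)\le\sqrt{\operatorname{Var}X_0}.
\end{equation}
If $X_0\ge0$, then $Q$ is nonnegative and concave, hence subadditive, and $M_2-M_1\le M_1$. This proves (\ref{conseq}). \hfill$\square$
\medskip

To apply the lemma I use the representation of \cite{BH}. Let $\xi_1,\dots,\xi_N$ be independent exponentials with means $Nz_i$. For $v$ not orthogonal to $L$, set
\[
X=v\cdot\xi,\qquad Y=\sum_i\xi_ig_i .
\]
This pair has a log-concave density, and $\E Y=0$ because $z\in L$. By (\ref{plane}), the density of $\xi$ on $\mathcal K$ is proportional to $e^{-\sum_ix_i}$. So $X_0$ has the law of $\Gamma_n\,v\cdot p$.

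If $v$ is the $i$th coordinate vector, the second part of (\ref{conseq}) reads $Nz_i\le mnc_i$. This is the lower bound in (\ref{A}). For the upper bound, subtract $\sum_i(1-w_i)/m=\C/m$ from (\ref{rule}):
\[
\sum_i\Big[w_i\frac{(\mu_i-1)^2}{\mu_i}+(1-w_i)\Big(\mu_i-\frac1m\Big)\Big]=\frac{\C^2}m .
\]
Every term is nonnegative, by the lower bound. If some $\mu_i$ exceeded $m$, both $(\mu_i-1)^2/\mu_i$ and $\mu_i-1/m$ would exceed $\C^2/m$, which is impossible. This proves (\ref{A}).

For (\ref{Cc}) we may assume $\sigma_v>0$ and, changing the sign of $v$ if necessary, $\delta:=v\cdot(z-c)\ge0$. Adding a constant to all entries of $v$ changes neither $\delta$ nor $\sigma_v$. Choose the constant so that
\[
v\cdot c=\kappa:=\sigma_v\sqrt{\frac{n+1}{n-1}} .
\]
Then $\E X=N(\kappa+\delta)$, $\E X_0=n\kappa$, and $\operatorname{Var}X_0=n(n+1)\sigma_v^2+n\kappa^2=n^2\kappa^2$. The first part of (\ref{conseq}) becomes $N\delta\le\C(n-1)\kappa$, which is (\ref{Cc}).

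Suppose that equality holds. Then it holds in (\ref{record}) and (\ref{cs}), so $Q$ is affine and $A(s,0)=Q(s)$ in (\ref{support}). Lemma 2 gives $\E Z\le m$, and so
\[
\E X\le A(\E Z,0)\le Q(m)=\E X .
\]
It follows that $X=A(Z,Y)$ almost surely, which makes $Z$ an affine function of $\xi$. It also follows that $\E Z=m$, so $R=\infty$ on almost every ray. Thus $Z$ has the law of $\Gamma_m$, and the closure of $D$ is a convex cone. Comparing moduli of characteristic functions shows that $Z$ involves exactly $m$ of the $\xi_i$. Since $e^{-s}$ is integrable on the cone, $|Y|$ is bounded by a constant multiple of $Z$, and so $g_i=0$ for all the other indices. The $m-1$ independent equations $\sum_ip_ig_i=0$ therefore involve only $m$ states, and they fix the ratios of those probabilities.

Conversely, take constraints of this kind and let $u$ be the total probability of the $m$ tied states. Together with the other $n-1$ probabilities, $u$ is uniform on a simplex. It has mean $1/n$ and variance $(n-1)/[n^2(n+1)]$. The point $z$ maximizes $m\log u$ plus the sum of the logarithms of the other probabilities, so there $u=m/N$. The difference is $\C(n-1)/(Nn)$, exactly $\Lambda$ standard deviations, and each tied state has $\mu_i=N/(mn)$.

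Two further examples complete the proof of the theorem. In each, a linear form with positive coefficients is constant on the polytope. Rescaling the coordinates therefore turns it into a solution set, without changing the $\mu_i$.

In the first example the nonnegative coordinates are $t$, then $\C$ copies of $1-t$, and then $k$ variables with sum $1+\lambda t/k$, where $\lambda=\sqrt{\C}\ge2$. At the saddle point,
\[
\frac1t=\frac{\C}{1-t}-\frac{\lambda}{1+\lambda t/k}\ge\C-\lambda .
\]
The density of $t$ on $[0,1]$ is proportional to $(1+\lambda t/k)^{k-1}$, which tends to $e^{\lambda t}$. So $\E t>1-1/\lambda$ for large $k$. The ratio $\mu$ belonging to $t$ then exceeds $(\sqrt{\C}-1)^2$, while the $\C$ ratios belonging to $1-t$ are $O(1/\lambda)$. As $\C\to\infty$, this gives $\max_i\mu_i\sim m$, and the first sum in (\ref{B}) is $(2-o(1))\C$.

In the second example, a block consists of $t\ge0$, then $k$ nonnegative variables with sum $1+t$, and $k$ more with sum $1-t$. The saddle point has $t=(2k+1)^{-1/2}\ge(3k)^{-1/2}$. The density of $t$ is proportional to $(1-t^2)^{k-1}$, so $\E t=\binom{2k}{k}4^{-k}\le(\pi k)^{-1/2}$. Every coordinate therefore has
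\[
|\mu_i-1|\ge\tfrac12\big(3^{-1/2}-\pi^{-1/2}\big)k^{-1/2}.
\]
A product of $\ell$ blocks has $N=\ell(2k+1)$ and $\C=2\ell-1$, so $\C/N<1/k$. Its mean relative error is at least a constant multiple of $\sqrt{\C/N}$. The theorem is proved.

The same tools describe the geometry of $\Sol$. Landy predicted that the standard deviation $\sigma_i$ of $p_i$ is close to $z_i$. With $d_i=1-w_i$, I claim that
\begin{equation}\label{width}
0\le\frac{n-1}{n+1}-\frac{\sigma_i^2}{c_i^2}\le2d_i\log\frac e{d_i}.
\end{equation}
Indeed, $\E x_i^2/(\E x_i)^2=\frac{n+1}n(1+\sigma_i^2/c_i^2)$. This ratio is at most $2$ for any nonnegative log-concave variable \cite{KPB}, which gives the left inequality. The right one is trivial if $\rho_i=0$. Otherwise, by (\ref{tail}), $\Delta(t)=e^{-t}-\Pr(\rho_ix_i>t)$ lies between $0$ and $e^{-t}$ and has integral $d_i$. Among such functions, $\int t\Delta\,dt$ is largest for $e^{-t}\mathbf 1_{t>\log(1/d_i)}$, where it equals $d_i\log(e/d_i)$. Hence
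\[
\frac{\E x_i^2}{(\E x_i)^2}\ge\E(\rho_ix_i)^2\ge2-2d_i\log\frac e{d_i},
\]
which proves (\ref{width}). By concavity and (\ref{exact}), the right side of (\ref{width}) averages to at most $2(\C/N)\log(eN/\C)$. Together with (\ref{B}), this shows that $\sigma_i/z_i\to1$ for all but $o(N)$ states whenever $\C=o(N)$.

One can also certify a particular component from $z$ alone. Define
\[
\eta_i^2=z_i^2\,g_i^{T}\Big(\sum_{k\ne i}z_k^2\,g_kg_k^T\Big)^{-1}g_i .
\]
The matrix is invertible because the $g_k$ span $\mathbb R^{\C}$ and $\sum_kz_kg_k=0$. With no condition on the other states,
\begin{equation}\label{local}
\Big|\frac nN\mu_i-1\Big|\le36\,\C\eta_i\qquad\text{if }\ \C\eta_i\le\frac1{24}.
\end{equation}
To see this, change coordinates so that $Y'=\sum_{k\ne i}(\xi_k-\E\xi_k)g_k$ has identity covariance, and write its density as $e^{-U}$. Given $Y=0$, the variable $u=\xi_i/(Nz_i)$ has mean $n\mu_i/N$ and density proportional to $e^{-u-U((1-u)y_0)}$, for a vector $y_0$ of length $\eta_i$.

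Each $\zeta\cdot Y'$ is a linear combination of independent centered exponentials, so its fourth moment is at most $9|\zeta|^4$. H\"older's inequality then gives $\E(\zeta\cdot Y')_+\ge|\zeta|/6$. In particular, $U$ is finite for $|y|<1/6$. We also have the known bound $\E U(Y')\le\inf U+\C$ \cite{Fra}; it is the inequality $\E Z\le m$ above, with the origin moved to any point of the graph of $U$. If $\zeta$ is a subgradient of $U$ at $y$, then $(\zeta\cdot(Y'-y))_+\le U(Y')-\inf U$, and so $|\zeta|(1/6-|y|)\le\C$. Thus $U$ is $12\C$-Lipschitz for $|y|\le1/12$.

The convex function $U((1-u)y_0)$ therefore has slope at most $\epsilon=12\C\eta_i\le\frac12$ in absolute value on $[0,R]$, where $R=1/(12\eta_i)$. Compare likelihood ratios with an exponential of rate $1-\epsilon$, and with one of rate $1+\epsilon$ conditioned on $[0,R]$. The mean of $u$ lies between $1-\epsilon-2/R$ and $1+2\epsilon$, which proves (\ref{local}).

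I turn last to the quality of the inference. Let $\Sigma$ be the covariance of $p$. For a positive semidefinite matrix $B$ with $B\Sigma\ne0$, the expected error of an estimate $\hat p$ is
\[
\mathcal E(\hat p)=\E\,(p-\hat p)^TB(p-\hat p)=\operatorname{tr}(B\Sigma)+(\hat p-c)^TB(\hat p-c).
\]
The measure used in \cite{Landy} is $B=I$. Inequality (\ref{Cc}) says that $z-c=\Sigma^{1/2}y$ for some $y$ with $|y|\le\Lambda$. Hence
\begin{equation}\label{risk}
\frac{\mathcal E(z)}{\mathcal E(c)}\le1+\Lambda^2\,\frac{\lambda_{\max}(B\Sigma)}{\operatorname{tr}(B\Sigma)}<1+\C^2 .
\end{equation}
The saddle point is thus nearly optimal whenever the uncertainty is spread over many more than $\C^2$ directions. For the affine-invariant error, in which $B$ is the pseudoinverse of $\Sigma$, the worst value of the ratio is exactly $1+\C^2(n+1)/N^2$. This tends to one if and only if $\C=o(\sqrt N)$.

The bound $1+\C^2$ is nearly attained for $B=I$ too. Let $\C\ge2$, and start from $N-1$ states with $\C-1$ constraints that make $\C$ probabilities equal. Multiply the tied probabilities by $\epsilon$ and the others by $\epsilon^2$, and give the remaining mass to one new state. The result is a solution set with $\C$ constraints. As $\epsilon\to0$, the logarithm of the new probability tends to zero uniformly, so the saddle point converges to the original one in the original coordinates. The squared distance, divided by $\epsilon^2$, converges to a multiple of the squared error in the total tied mass. By the equality case of (\ref{Cc}), letting $\epsilon\to0$ and then $N\to\infty$ gives $\mathcal E(z)/\mathcal E(c)\to1+(\C-1)^2$.

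The maximum entropy solution $p^{ME}$ obeys no bound of this kind. Take $B=I$, $N=2k+1$ and a single constraint, with $f=2$ on the first state, $f=1$ on $k$ states, and $f=0$ on the other $k$. The three groups have masses $u$, $1-2u$ and $u$, and the density of $u$ is proportional to $u^{k-1}(1-2u)^{k-1}$. So $c_1=\frac14$ and $\sigma_1^2=1/(16N)$. The other states have $\sigma_i\le c_i\le1/(2k)$ by (\ref{width}). Therefore $\mathcal E(z)<2\mathcal E(c)=O(1/N)$. On the other hand, $p^{ME}_i$ is exponential in $f_i$. This requires $u\cdot u/k=(1-2u)^2/k^2$, or $u=1/(2+\sqrt k)$, and so $\mathcal E(p^{ME})\ge\frac1{16}-o(1)$. Maximum entropy loses a factor of order at least $N$ on a problem where the saddle point loses less than a factor of two.

To summarize, the saddle point estimate (\ref{saddle}) comes with guarantees that depend only on the numbers of states and constraints. It is accurate in all but $O(\C)$ components, it is never wrong in any component by more than a factor $\C+1$, and its largest possible bias is exactly $\Lambda$ standard deviations. Two constants are determined only to leading order. Taken over all $N$, the worst ratio $c_i/z_i$ lies between $(\sqrt\C-1)^2$ and $\C+1$, and the worst error ratio for $B=I$ lies between $1+(\C-1)^2$ and $1+\C^2$.

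The bounds remain available when samples supplement the constraints. If state $i$ has been observed $k_i$ times, the posterior density on $\Sol$ is proportional to $\prod_ip_i^{k_i}$. This is the image of the uniform ensemble in which state $i$ is split into $k_i+1$ identical states. So (\ref{A})--(\ref{Cc}) compare the posterior mean with the maximizer of $\sum_i(k_i+1)\log p_i$, once $N$ is replaced by $N+\sum_ik_i$ and the $i$th term of each sum is counted $k_i+1$ times.

\end{document}
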